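# CAN GRADUAL WITHDRAWAL AVOID PAYING FOR CONDITIONING AT EVERY STEP?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradual withdrawal trains a visual prompt while a fine-tuned backbone moves back to its pretrained weights. Its guarantee concerns a branch of minimizers that moves at speed at most $c$ inside a strongly convex tube of radius $r$ and condition number $\kappa$. Gradient descent follows this branch with about $\kappa c/r$ gradients, and known accelerated tracking reduces the count to $\sqrt\kappa\,c/r$. Both bounds charge an ill-conditioned solve to every short stretch of the path. This paper shows that most of these solves can be avoided. The optimal value along the branch is concave up to a controlled correction, so the whole path has an *energy* budget $E$ that can be bounded without reference to the smallest curvature $\mu$. We propose *nested anchors*, a monotone withdrawal procedure that charges its expensive solves to this budget. Under the original hypotheses, with $X=c/r$ and $Y=E/(\mu r^2)$, it stays in the tube and uses

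$$\kappa^{o(1)}\Big(\sqrt\kappa\,\big(1+\min\{X,\sqrt Y\}\big)+\min\{X,Y\}\Big)$$

gradients. A lower bound for all deterministic first-order methods matches this count up to the factor $\kappa^{o(1)}$. For losses with bounded first and second derivatives on a unit tube, the cost falls from $\kappa^2$, or $\kappa^{3/2}$ with acceleration, to $\kappa^{1+o(1)}$, and the exponent one is optimal.

## 1 INTRODUCTION

Continuation methods solve a hard problem by following a solution through a family of nearby problems (Allgower & Georg, 2003). Anonymous (2027) applies this principle to visual prompt tuning. The prompt is trained on backbones $\theta_0+\alpha\Delta\theta$ while $\alpha$ decreases from one to zero. The loss is assumed well behaved only near the moving solution, so the basic theoretical issue is how much work it takes to stay there.

The main proposition of that paper gives a first answer. Suppose the prompt Hessian has spectrum in $[\mu,L]$ within distance $r$ of the branch, and the mixed derivative along the branch has norm at most $B$. Then gradient descent remains in the tube once the withdrawal lasts $LB/(\mu^2r)$ steps. This count is the product of $B/(\mu r)$ safe moves of the backbone and $\kappa=L/\mu$ gradient steps per move. Restarted acceleration replaces the second factor by $\sqrt\kappa$ (Madden et al., 2021).

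However, *the two factors need not be multiplied*. The branch can move at speed $B/\mu$, but bounded derivatives of the loss prevent it from doing so for long. Exploiting this is difficult because one unnoticed burst of motion can lose the branch. A method must confirm its position after every safe move, and motion in stiff directions can mask an error in a flat direction. We therefore ask: *Can every move be confirmed without solving an ill-conditioned problem each time?*

We answer this with *nested anchors*. The procedure maintains proximal terms of increasing strength. After each move it solves the most strongly regularized problem, and it passes to a weaker regularizer only when the solution has left the corresponding anchor. Every such event forces a definite amount of concavity in an optimal value function, which lets us count the events.

We make three contributions. First, under the hypotheses of Anonymous (2027), we prove tube invariance with $\kappa^{o(1)}\big(\sqrt\kappa+(B+\sqrt{LE})/(\mu r)\big)$ gradients, where $E$ is controlled by the first two $\alpha$-derivatives of the loss. Second, we determine the deterministic first-order complexity of the problem up to the factor $\kappa^{o(1)}$. Third, we isolate the sources of the gain. Preset schedules cannot obtain it, while plain gradient descent obtains part of it from an adaptive schedule alone.

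## 2 RELATED WORK

**Tracking Moving Minimizers.** If a strongly convex minimizer drifts by $\sigma$ per step, gradient descent tracks it with error $O(\kappa\sigma)$ (Popkov, 2005; Madden et al., 2021). Madden et al. obtain $O(\sqrt\kappa\,\sigma)$ by restarting Nesterov's method, and they prove a matching lower bound when the sequence of losses is imposed. Setting $\sigma=c/T$ gives the benchmark $T=O(\sqrt\kappa\,c/r)$. We go below it by choosing when the loss changes. Prediction–correction methods improve the order in the step length, using Hessians and higher derivative bounds (Simonetto et al., 2016). Iwakiri et al. (2024) treat nonconvex losses, and Gargiani et al. (2020) analyze stochastic homotopy under a local Polyak–Łojasiewicz condition.

**Approximate Solution Paths.** For problems that are concave in a parameter, $O(\epsilon^{-1/2})$ solutions suffice to approximate the whole path in objective value (Giesen et al., 2012). Mairal & Yu (2012) prove a related bound for the Lasso. We borrow the idea of counting updates through concavity. Those bounds count solved problems, whereas we count all gradients, including those needed to confirm that a merely local branch has not escaped. The formula for the second derivative of the optimal value is classical. Iwakiri et al. (2024, Proposition 4.1), for example, bound it pointwise with a factor $1/\mu$. We use its integral.

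**Regularization and Oracle Bounds.** Accumulating proximal terms of growing strength is due to Allen-Zhu (2018), who used it to find a small gradient of one fixed function; see also Lan et al. (2023). The new elements here are the rule for refreshing these terms as the loss moves and the amortized count of the refreshes. Our lower bounds build on the tridiagonal quadratic of Nesterov (2004) and the resisting oracle of Nemirovski & Yudin (1983).

## 3 PRELIMINARIES

**Branch and tube.** We keep the setting of Anonymous (2027, Appendix A). The map $z^\star:[0,1]\to\mathbb R^d$ is $C^1$ and satisfies $\nabla_zF(z^\star(\alpha),\alpha)=0$. The loss $F$ is $C^2$ on a neighborhood of

$$\mathcal T_r=\{(z,\alpha):\alpha\in[0,1],\ \|z-z^\star(\alpha)\|\le r\},$$

and $\mu I\preceq\nabla^2_{zz}F\preceq LI$ on $\mathcal T_r$. Write $H(\alpha)$ for this Hessian on the branch and $B=\sup_\alpha\|\partial_\alpha\nabla_zF(z^\star(\alpha),\alpha)\|$. Stationarity gives $H\dot z^\star=-\partial_\alpha\nabla_zF$, so $\|\dot z^\star\|\le B/\mu$. We assume $\kappa=L/\mu\ge16$, which can always be arranged by increasing $L$. The letter $C$ denotes absolute constants.

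**The energy of a path.** Let $M(\alpha)=\max_{\|z-z^\star(\alpha)\|\le r}\partial_\alpha^2F(z,\alpha)$, a continuous function, and define

$$\mathcal E(F)=\int_0^1M(\alpha)\,d\alpha+\partial_\alpha F(z^\star(0),0)-\partial_\alpha F(z^\star(1),1).\tag{1}$$

This number is finite under the hypotheses above. It also has a bound in which $\mu$ does not appear:

$$\mathcal E(F)\le\sup_{\mathcal T_r}|\partial_\alpha^2F|+2\sup_{\mathcal T_r}|\partial_\alpha F|.\tag{2}$$

For the withdrawal loss $F(z,\alpha)=\mathcal L(z,\theta_0+\alpha\Delta\theta)$, the right side involves only the first two derivatives of $\mathcal L$ in the direction $\Delta\theta$.

The value $v(\alpha)=F(z^\star(\alpha),\alpha)$ satisfies $v'=\partial_\alpha F$ and $v''=\partial_\alpha^2F-\dot z^{\star\top}H\dot z^\star$ along the branch. Integrating gives

$$\mathcal E(F)=\int_0^1\Big[\dot z^{\star\top}H\dot z^\star+M(\alpha)-\partial_\alpha^2F(z^\star(\alpha),\alpha)\Big]d\alpha\ \ge\ \mu\int_0^1\|\dot z^\star\|^2\,d\alpha.\tag{3}$$

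Thus the peak speed can scale as $\mu^{-1}$, while the root-mean-square speed scales at most as $\mu^{-1/2}$.

**Problem class.** Let $\mathcal C$ consist of the instances above with $\|\dot z^\star\|\le c$ and $\mathcal E(F)\le E$. One may always take $c=B/\mu$. Put

$$X=\frac cr,\qquad Y=\frac E{\mu r^2},\qquad T_\star=\sqrt\kappa\,\big(1+\min\{X,\sqrt Y\}\big)+\min\{X,Y\}.\tag{4}$$

Replacing $F$ by $F(rz,\alpha)/(\mu r^2)$ gives *normalized units*, in which $\mu=r=1$, $L=\kappa$, $c=X$ and $E=Y$.

## 4 METHOD

### 4.1 WITHDRAWING WITH NESTED ANCHORS

We work in normalized units. The backbone visits the losses $f_i=F(\cdot,1-i/n)$ for $i=0,\dots,n$, where

$$n=\max\{1,\lceil\min\{6X,36Y\}\rceil\}.$$

The other parameters depend only on $\kappa$:

$$h=\ln\kappa,\quad J=\big\lceil\sqrt{h/\ln h}\,\big\rceil,\quad A=\kappa^{1/J},\quad\lambda_j=A^j,\quad b=\lceil\sqrt\kappa\rceil,\quad\gamma=\frac1{24J},\quad\varepsilon=\frac\gamma{8\kappa^2}.$$

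The state consists of anchors $a_1,\dots,a_J$ and the current prompt $a_{J+1}$, initially $z_0$. The anchors define the regularizers

$$R_0=0,\qquad R_j(z)=\sum_{l=1}^j\frac{\lambda_l}2\|z-a_l\|^2.$$

At step $i$, the routine $\mathrm{Solve}(j)$ applies restarted accelerated descent to $f_i+R_j$, starting at $a_{J+1}$. It returns a point within $\varepsilon$ of the minimizer in the tube. Appendix A specifies this routine and shows that it costs $O(\sqrt{\kappa/\lambda_j}\,\log\kappa)$ gradients.

| Stage | Nested anchors at step $i=0,\dots,n$ |
|---|---|
| 1 | **Restart periodically.** If $i=0$ or $i\equiv1\pmod b$, set $j=0$ and $u=\mathrm{Solve}(0)$, and go to Stage 3. |
| 2 | **Try cheap levels first.** For $j=J,J-1,\dots,0$, compute $u=\mathrm{Solve}(j)$. Stop if $j=0$ or $\lambda_j\lVert u-a_j\rVert\le\gamma$. Otherwise level $j$ *fails* and the scan continues. |
| 3 | **Reset the stronger anchors.** Set $a_{j+1}=\dots=a_{J+1}=u$. |

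### 4.2 WHY NESTED ANCHORS HELP

**Theorem 1 (amortized tracking and refinement).** *Let $F\in\mathcal C$ and $\|z_0-z^\star(1)\|\le r$. The procedure evaluates $\nabla_zF$ only inside $\mathcal T_r$, at nonincreasing values of $\alpha$, and ends within $r/6$ of $z^\star(0)$. Its number of gradient evaluations satisfies*

$$T\le C\,\Gamma(\kappa)\,T_\star,\qquad\Gamma(\kappa)=(\ln\kappa)^2\exp\sqrt{\ln\kappa\,\ln\ln\kappa}=\kappa^{o(1)}.\tag{5}$$

*It also satisfies $T\le C\sqrt\kappa\,(1+X)\ln\kappa$. With $K$ further evaluations at $\alpha=0$, one obtains a point $z$ in the tube with*

$$F(z,0)-F(z^\star(0),0)\le\frac{Lr^2}{72}\,4^{-\lfloor K/(4\sqrt\kappa)\rfloor}.\tag{6}$$

The mechanism is a cancellation. A failure at level $j$ triggers a solve that costs about $\sqrt{A\kappa/\lambda_j}$ gradients. It also forces a concave value function to drop about $\gamma^2/\lambda_j$ below its linear extrapolation. A concave function with total slope change $Y$ permits only about $\sqrt{\lambda_jY}/\gamma$ such drops. The product of cost and count is therefore independent of $\lambda_j$. Appendix A proves the theorem by showing that each level inherits the concavity budget of the preceding level with a small loss.

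The hypotheses persist when the tube is narrowed, and the energy does not increase. Theorem 1 therefore controls the error along the whole path.

**Corollary (uniform tracking error).** *With exact warm-up and any $0<\epsilon\le r$, all evaluation points can be kept within $\epsilon$ of the branch using at most*

$$C\,\Gamma(\kappa)\Big(\sqrt\kappa+\frac{B+\sqrt{LE}}{\mu\epsilon}\Big)$$

*gradients.*

For a large budget $T$, the error is thus $\kappa^{o(1)}(B+\sqrt{LE})/(\mu T)$. The corresponding bound of Anonymous (2027, Eq. 9) is $\kappa B/(\mu T)$.

## 5 COMPARISONS

We examine three questions: how large the gain is, whether another method could do better, and which ingredients produce it.

### 5.1 SETUP

To compare exponents, define the *unit class* $\mathcal U_\kappa$ by $L=r=1$, $\mu=1/\kappa$, and

$$|\partial_\alpha F|\le1,\qquad|\partial_\alpha^2F|\le1,\qquad\|\partial_\alpha\nabla_zF\|\le1\qquad\text{on }\mathcal T_1.$$

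Only the smallest curvature degenerates in this class. By (2), we may take $X=\kappa$ and $Y=3\kappa$.

Table 1: **Gradients needed to follow the branch**, up to constants, for $X,Y\ge C$.

| Method | Class $\mathcal C$ | Class $\mathcal U_\kappa$ |
|---|---|---|
| Gradient descent (Anonymous, 2027) | $\kappa X$ | $\kappa^2$ |
| Restarted acceleration, as in Madden et al. (2021) | $\sqrt\kappa\,X$ | $\kappa^{3/2}$ |
| **Nested anchors (Theorem 1)** | $\kappa^{o(1)}T_\star$ | $\kappa^{1+o(1)}$ |
| **Lower bound (Theorem 2)** | $T_\star$ | $\kappa$ |

### 5.2 A NEARLY MATCHING LOWER BOUND

A *first-order method* receives the class parameters and $z^\star(1)$. It may query any pairs $(z,\alpha)$ in any order, including pairs outside the tube. Each query returns $F$, $\nabla_zF$ and $\partial_\alpha F$. The method *succeeds* if its output is within $r$ of $z^\star(0)$. As in the original proposition, no derivative bounds are imposed outside the tube.

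**Theorem 2 (lower bound).** *Let $X,Y\ge C$ and let $d$ be sufficiently large in terms of $\kappa,X,Y$. Every deterministic first-order method that succeeds on all of $\mathcal C$ makes at least $T_\star/C$ queries on some instance. Likewise, for $\kappa\ge C$ and large $d$, success on all of $\mathcal U_\kappa$ requires $\kappa/C$ queries.*

Appendix B gives one construction for each term of (4). The first hides a single burst of motion. The second strings together many ill-conditioned moves.

### 5.3 ABLATIONS

**A preset schedule is not enough.** Theorem 1 uses observed gradients to decide how long to remain at each backbone. This feedback is necessary.

**Proposition 3 (preset schedules).** *Let $X,Y\ge C$, and fix a nonincreasing schedule from $1$ to $0$ in advance.*

*(i) If gradient descent with step $\eta\le1/L$ stays in the tube on all of $\mathcal C$, then $T\ge\kappa\min\{X,Y\}/C$.*

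*(ii) In sufficiently large dimension, any deterministic first-order method that queries along this schedule and succeeds on all of $\mathcal C$ has $T\ge\sqrt\kappa\min\{X,Y\}/C$.*

**Feedback alone already helps.** The original update rule also benefits from the energy bound. On $\mathcal U_\kappa$, let $n=\lceil4\kappa\rceil$. *Gated descent* takes unit gradient steps on $F(\cdot,1-i/n)$ until the gradient norm is at most $\mu/2$, and then increases $i$.

**Proposition 4 (the exact order for gradient descent).** *On $\mathcal U_\kappa$, gated descent started in the tube stays there and ends within $1/2$ of $z^\star(0)$ after $O(\kappa^{3/2})$ gradient evaluations. On some member of $\mathcal U_\kappa$, gradient descent with steps at most $1/L$ needs $\kappa(\sqrt\kappa-2)$ steps to traverse the tube, whatever the schedule.*

Appendix C proves both propositions.

## 6 CONCLUSION

We asked whether each move of a gradual withdrawal requires its own ill-conditioned solve. It does not, because the expensive solves can be charged to the energy of the path. For losses with bounded derivatives, an adaptive schedule lowers the guarantee for gradient descent from $\kappa^2$ to $\kappa^{3/2}$, and nested anchors reach the optimal exponent with $\kappa^{1+o(1)}$. The factor $\Gamma(\kappa)$ between our upper and lower bounds remains open, and it makes the gain asymptotic. The results assume exact gradients, and we make no empirical claim about prompt accuracy.

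## AI USE STATEMENT

An AI system developed the results and proofs and wrote this paper.

# TECHNICAL APPENDICES

## A AMORTIZED TRACKING OF THE WITHDRAWAL PATH

We use normalized units and forward time $s=1-\alpha$. Write $z_s^\star=z^\star(1-s)$ and $s_i=i/n$, and let $\mathcal B_s$ be the closed unit ball about $z_s^\star$. Since $\kappa\ge16$, the parameters satisfy

$$A\ge2,\qquad\sum_{j=1}^J\lambda_j\le2\kappa,\qquad b+1\le\kappa,\qquad\sum_{t=1}^b\frac1t\le1+\ln b\le h,\qquad\sqrt h\ge\frac32.$$

By (3) and Cauchy–Schwarz, whenever $|s-s'|\le1/n$,

$$\|z_s^\star-z_{s'}^\star\|\le\min\{X/n,\sqrt{Y/n}\}\le1/6.\tag{7}$$

### A.1 STAYING IN THE TUBE

The first lemma is the standard analysis of Nesterov's method. We include it to verify that it uses only a ball around the minimizer.

**Lemma 1 (local solver).** *Let $g$ be $C^2$ near the closed ball $U$ with center $x^*$ and radius $\rho=\|x_0-x^*\|$. Suppose $\nabla g(x^*)=0$ and $\bar\mu I\preceq\nabla^2g\preceq\bar LI$ on $U$, with $\bar\mu>0$. Then at most $4\sqrt{\bar L/\bar\mu}$ gradient evaluations, all in $U$, produce a point within $\rho/2$ of $x^*$.*

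**Proof.** Set $v_0=x_0$ and $\tau_k=2/(k+2)$, and iterate

$$y_k=(1-\tau_k)x_k+\tau_kv_k,\qquad x_{k+1}=y_k-\frac{\nabla g(y_k)}{\bar L},\qquad v_{k+1}=v_k-\frac{\nabla g(y_k)}{\bar L\tau_k}.$$

Suppose all iterates $x,v$ through index $k$ lie in $U$. Then $y_k\in U$. Also $x_{k+1}-x^*=(I-\bar H/\bar L)(y_k-x^*)$ for an average $\bar H$ of Hessians on $U$, so $x_{k+1}\in U$.

Put $\Delta_k=g(x_k)-g(x^*)$. Smoothness and convexity on $U$ give

$$\begin{aligned}\Delta_{k+1}&\le(1-\tau_k)\Delta_k+\tau_k\langle\nabla g(y_k),v_k-x^*\rangle-\frac{\|\nabla g(y_k)\|^2}{2\bar L}\\&=(1-\tau_k)\Delta_k+\frac{\bar L\tau_k^2}2\big(\|v_k-x^*\|^2-\|v_{k+1}-x^*\|^2\big).\end{aligned}$$

Since $\tau_0=1$ and $(1-\tau_{k+1})/\tau_{k+1}^2\le1/\tau_k^2$, these inequalities telescope to

$$\frac{(k+2)^2}{2\bar L}\Delta_{k+1}+\|v_{k+1}-x^*\|^2\le\rho^2.$$

Hence $v_{k+1}\in U$, which closes the induction. Strong convexity now gives $\|x_k-x^*\|\le2\rho\sqrt{\bar L/\bar\mu}/(k+1)$. Take $k=\lfloor4\sqrt{\bar L/\bar\mu}\rfloor$. □

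We define $\mathrm{Solve}(j)$ as $p=\lceil\log_2(1/\varepsilon)\rceil=O(h)$ successive rounds of Lemma 1, with $\bar\mu=\lambda_j$ and $\bar L=3\kappa$. Its cost is at most

$$7p\sqrt{\kappa/\lambda_j}.\tag{8}$$

For fixed anchors, let $x_j(s)$ be the unique minimizer of $F(\cdot,1-s)+R_j$ on $\mathcal B_s$.

**Lemma 2 (interior minimizers).** *If $a_1,\dots,a_j$ lie within $1/3$ of $z_s^\star$, then so does $x_j(s)$.*

**Proof.** For $j=0$ we have $x_0(s)=z_s^\star$. For $j\ge1$, write $\nabla R_j(z)=\Lambda(z-\bar a)$, where $\Lambda>0$ and $\bar a$ is a convex combination of the anchors. Optimality of $x=x_j(s)$ gives

$$\langle\nabla_zF(x,1-s)+\Lambda(x-\bar a),\,z_s^\star-x\rangle\ge0.$$

Convexity gives $\langle\nabla_zF(x,1-s),z_s^\star-x\rangle\le0$. Thus $\langle x-\bar a,z_s^\star-x\rangle\ge0$, which implies $\|x-z_s^\star\|\le\|\bar a-z_s^\star\|\le1/3$. □

**Lemma 3 (tube invariance).** *At step $i$, every call $\mathrm{Solve}(j)$ queries only $\mathcal B_{s_i}$ and returns a point within $\varepsilon$ of $x_j(s_i)$. After the step, $a_1,\dots,a_{J+1}$ all lie within $1/6$ of $z_{s_i}^\star$.*

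**Proof.** We use induction on $i$. At step $0$, Lemma 1 applies on a ball about $z_0^\star$ of radius at most one, and all the points $a_l$ are set to its output.

At step $i\ge1$, the induction hypothesis and (7) place all the $a_l$ within $1/3$ of $z_{s_i}^\star$. By Lemma 2, the same holds for each $x_j(s_i)$. The ball of radius $2/3$ about $x_j(s_i)$ therefore contains the starting point and lies in $\mathcal B_{s_i}$. On this ball the Hessian of $f_i+R_j$ has spectrum in $[\lambda_j,3\kappa]$. Lemma 1 proves the first claim.

After every step,

$$\lambda_l\|a_{l+1}-a_l\|\le\gamma\qquad(1\le l\le J).$$

Indeed, suppose the step accepts $u$ at level $j$. The inequality is inherited for $l<j$, is the acceptance test for $l=j$, and is trivial for $l>j$. Summing a geometric series gives $\|u-a_l\|\le2\gamma/\lambda_l\le\gamma$ for $1\le l\le J$. Consequently $\|\nabla R_j(u)\|\le2J\gamma$.

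The minimizer $x=x_j(s_i)$ is interior, so strong convexity yields

$$\|x-z_{s_i}^\star\|\le\|\nabla f_i(x)\|=\|\nabla R_j(x)\|\le2J\gamma+2\kappa\varepsilon.$$

Each $a_l$ is therefore within $2J\gamma+3\kappa\varepsilon+\gamma\le4J\gamma=1/6$ of $z_{s_i}^\star$. □

### A.2 EPOCHS AND THEIR VALUE FUNCTIONS

Cut the index interval $[1,n]$ at the restart steps, and call the resulting intervals of positive length *level-0 epochs*. For $1\le j\le J$, define *level-$j$ epochs* by cutting at all steps where $a_j$ is reset. Each level refines the preceding one, and every epoch has length at most $b$.

A level-$j$ epoch $I=[i,i']$ has a fixed regularizer $R_j$, namely the one in force after steps $i,\dots,i'-1$. We call the epoch *failed* if level $j$ fails at step $i'$. Every failure of level $j$ ends exactly one such epoch.

Choose $W$ with $W''(s)=M(1-s)$. The value function of the epoch is

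$$V_j(s)=\min_{z\in\mathcal B_s}\{F(z,1-s)+R_j(z)\}-W(s).$$

The function $V_0$ is the same for all level-0 epochs.

**Lemma 4 (concavity).** *For a level-$j$ epoch $[i,i']$, the function $V_j$ is concave on $[s_{i-1},s_{i'}]$. Moreover, $V_0$ is concave on $[0,1]$ and $V_0'(0)-V_0'(1)\le Y$.*

**Proof.** Every $s\in[s_{i-1},s_{i'}]$ is within $1/n$ of one of $s_i,\dots,s_{i'-1}$. By Lemma 3 and (7), the anchors of $R_j$ lie within $1/3$ of $z_s^\star$. Lemma 2 shows that $x_j(s)$ is interior.

The implicit function theorem continues this stationary point locally. The continuation remains interior, so it equals the minimizer. Thus $x_j$ is $C^1$, and differentiating stationarity gives

$$V_j''=\partial_\alpha^2F(x_j,1-s)-M(1-s)-\dot x_j^\top\big(\nabla_{zz}^2F+\nabla^2R_j\big)\dot x_j\le0.$$

For $j=0$ this holds on all of $[0,1]$, and $V_0'(0)-V_0'(1)=\mathcal E(F)$ by (1). □

Write $V[t]=V(s_t)$ and $w_t=2V[t]-V[t-1]-V[t+1]$. The *defect* of $V$ on $I=[i,i']$ is

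$$D(V,I)=V[i]+(i'-i)\big(V[i]-V[i-1]\big)-V[i']=\sum_{t=i}^{i'-1}(i'-t)\,w_t.\tag{9}$$

It is linear in $V$, and it is nonnegative when $V$ is concave on $[s_{i-1},s_{i'}]$.

**Lemma 5 (splitting an epoch).** *Let $V$ be concave on $[s_{i-1},s_{i'}]$, with $i'-i\le b$. If $I=[i,i']$ is cut at integers into intervals $I_1,\dots,I_m$, then*

$$\sum_{l=1}^m\sqrt{D(V,I_l)}\le\sqrt{h\,D(V,I)}.$$

**Proof.** Write $I_l=[t_l,t_{l+1}]$ and $\omega_l=(t_{l+1}-t_l)/(i'-t_l)$. For $t_l\le t<t_{l+1}$ we have $t_{l+1}-t\le\omega_l(i'-t)$. Since $w_t\ge0$,

$$D(V,I_l)\le\omega_l\sum_{t=t_l}^{t_{l+1}-1}(i'-t)w_t.$$

The sums on the right add up to $D(V,I)$. Also $\sum_l\omega_l\le\sum_{t=i}^{i'-1}(i'-t)^{-1}\le h$. Cauchy–Schwarz completes the proof. □

**Lemma 6 (inheriting the defect).** *Let $I=[i,i']$ be a level-$j$ epoch with $j\ge1$, and let $V_{j-1}$ belong to the level-$(j-1)$ epoch containing it. Then*

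$$D(V_j,I)\le D(V_{j-1},I)+\gamma^2/\kappa.$$

*If $I$ is failed, then also $D(V_{j-1},I)\ge\gamma^2/(4\lambda_j)$.*

**Proof.** Put $U=V_j-V_{j-1}$. Evaluating the level-$(j-1)$ objective at $x_j(s)$ shows that

$$U(s)\ge\frac{\lambda_j}2\|x_j(s)-a_j\|^2\ge0.\tag{10}$$

Step $i$ accepted a point $u$ at some level $j'<j$ and set $a_{j'+1}=\dots=a_j=u$. By Lemma 3, $\|u-x_{j'}(s_i)\|\le\varepsilon$. Evaluating the level-$j$ objective at $x_{j'}(s_i)$ gives

$$U[i]\le V_j[i]-V_{j'}[i]\le\frac{\varepsilon^2}2\sum_{l=1}^J\lambda_l\le\kappa\varepsilon^2.$$

Using (9) and $U[i-1]\ge0$, we obtain

$$D(V_{j-1},I)-D(V_j,I)\ge U[i']-(b+1)U[i]\ge U[i']-\frac{\gamma^2}{8\kappa}.\tag{11}$$

Since $U[i']\ge0$, the first claim follows.

If level $j$ fails at step $i'$, then $\|x_j(s_{i'})-a_j\|\ge\gamma/\lambda_j-\varepsilon\ge7\gamma/(8\lambda_j)$. By (10), $U[i']\ge3\gamma^2/(8\lambda_j)$. The second claim follows from (11), because $D(V_j,I)\ge0$ and $\lambda_j\le\kappa$. □

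### A.3 PROOF OF THEOREM 1

Lemma 3 gives tube invariance and the endpoint distance. Lemma 1 at $\alpha=0$, followed by smoothness, gives (6). It remains to count gradients.

Let $S_j=\sum_I\sqrt{D(V_j,I)}$, where the sum runs over level-$j$ epochs, each with its own value function. For $V_0$, concavity gives

$$\sum_{t=1}^{n-1}w_t=(V_0[1]-V_0[0])-(V_0[n]-V_0[n-1])\le Y/n.$$

The epoch lengths sum to at most $n$, so (9) and Cauchy–Schwarz give $S_0\le\sqrt Y$.

Applying Lemma 5 inside each level-$(j-1)$ epoch yields

$$\sum_{I\text{ of level }j}\sqrt{D(V_{j-1},I)}\le\sqrt h\,S_{j-1}.\tag{12}$$

There are at most $n$ epochs at each level. Lemma 6 therefore gives $S_j\le\sqrt h\,S_{j-1}+n\gamma/\sqrt\kappa$. Since $\sum_{m\ge1}h^{-m/2}\le2$,

$$S_j\le h^{j/2}\big(\sqrt Y+2n\gamma/\sqrt\kappa\big).$$

Let $\nu_j$ be the number of failures at level $j$. Each contributes at least $\gamma/(2\sqrt{\lambda_j})$ to the left side of (12). Hence

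$$\nu_j\sqrt{\kappa/\lambda_{j-1}}\le2\sqrt{Ah^j}\,\big(\sqrt{\kappa Y}/\gamma+2n\big).$$

Every solver call is of one of three kinds. There are at most $2+n/b$ restarts, at most $n$ calls at level $J$, and one call at level $j-1$ after each failure at level $j$. By (8) and $\sum_{j=1}^Jh^{j/2}\le3h^{J/2}$,

$$T\le7p\Big[2\sqrt\kappa+2n+6\sqrt{Ah^J}\,\big(24J\sqrt{\kappa Y}+2n\big)\Big].$$

The choice of $J$ gives $\sqrt{Ah^J}\le\sqrt h\,\exp\sqrt{h\ln h}$ and $J=O(\sqrt h)$. Also $n\le1+36\min\{X,Y\}$. Therefore

$$T\le C\,\Gamma(\kappa)\big(\sqrt\kappa+\sqrt{\kappa Y}+\min\{X,Y\}\big).\tag{13}$$

Finally, one step costs at most $7p\sum_{j=0}^J\sqrt{\kappa/\lambda_j}=O(h\sqrt\kappa)$, and there are $n+1\le2+6X$ steps. This proves $T\le Ch\sqrt\kappa\,(1+X)$. Using this bound when $X\le\sqrt Y$, and (13) otherwise, proves (5). □

## B PROOF OF THE LOWER BOUND

We again use normalized units and $s=1-\alpha$, and now write losses as functions of $(z,s)$. Every branch starts at the origin. Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Given an integer $k$, put $\phi_l(s)=\phi(ks-l+1)$ for $1\le l\le k$. This function varies only on the *window* $((l-1)/k,\,l/k)$. Below, $C_1$ is a sufficiently large absolute constant.

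### B.1 ONE HIDDEN MOVE

Let $k=\lfloor\min\{X,Y\}/C_1\rfloor$ and $d>k$. Run the method on $F_0=\frac12\|z\|^2$, and suppose it makes fewer than $k$ queries. Some window $l$ contains no query. Choose a unit vector $e$ orthogonal to all query points and to the output, and set $y(s)=3\phi_l(s)e$. Define

$$F=F_0+\chi\big(\|z-y(s)\|^2\big)\Big(\tfrac12\|z-y(s)\|^2-F_0\Big),$$

where $\chi$ is smooth, equals $1$ on $(-\infty,2]$, and vanishes on $[4,\infty)$.

Near the unit tube about $y$, this loss equals $\frac12\|z-y(s)\|^2$. Its branch has speed $O(k)$. By (3), its energy is $\int_0^1(\|\dot y\|^2+\|\ddot y\|)\,ds=O(k)$. Thus $F\in\mathcal C$.

At queries with $s\le(l-1)/k$, both $y$ and $\dot y$ vanish. At queries with $s\ge l/k$, we have $\|z-y(s)\|\ge3$. In both cases $F$ and $F_0$ give the same answer. The output is therefore unchanged, and it lies at distance at least $3$ from the endpoint $3e$. Success requires

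$$T\ge\lfloor\min\{X,Y\}/C_1\rfloor.\tag{14}$$

### B.2 MANY ILL-CONDITIONED MOVES

**One block.** Let $N=\lfloor\sqrt\kappa/3\rfloor$ and $Q=2I+N^2\mathsf P$, where $\mathsf P$ is the graph Laplacian of a path on $2N$ vertices. The matrix $Q$ is tridiagonal and satisfies $2I\preceq Q\preceq6N^2I$.

Define $\omega>0$ by $\cosh\omega=1+N^{-2}$, so that $\omega\le\sqrt2/N$, and put

$$x_i=\frac2{\sqrt N}\cosh\big((2N+\tfrac12-i)\omega\big),\qquad1\le i\le2N.$$

Then $2/\sqrt N\le x_i\le18/\sqrt N$. Rows $2,\dots,2N$ of $Qx$ vanish, so $Qx=\beta e_1$. Summing all rows gives $\beta=2\sum_ix_i\le72\sqrt N$. In particular,

$$\|x\|\le C,\qquad\beta x_1\le C,\qquad\sum_{i>N}x_i^2\ge4.\tag{15}$$

Since $e_1^\top Q^{-1}e_1=x_1/\beta$, Cauchy–Schwarz gives $(\beta/x_1)e_1e_1^\top\preceq Q$.

Fix a bounded smooth function $\psi$ with $\psi(t)=t$ on $[0,1]$, $|\psi'|\le1$ and $|\psi''|\le1/2$. For $0\le\vartheta\le1$, define

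$$g_\vartheta(w)=\tfrac12w^\top Qw-\vartheta\,\beta x_1\,\psi(w_1/x_1).$$

Its Hessian lies between $Q/2$ and $3Q/2$, hence between $I$ and $\kappa I$. Its minimizer is $\vartheta x$. Boundedness of $\psi$ keeps $\partial_\vartheta g_\vartheta$ bounded by an absolute constant, which will control the energy.

**The instance.** Let $d\ge3kN$. For orthonormal vectors $u_{l,i}$, with $1\le l\le k$ and $1\le i\le2N$, write $w_i^l=\langle u_{l,i},z\rangle$ and set

$$G(z,s)=\tfrac12\|z\|^2+\sum_{l=1}^k\Big(g_{\phi_l(s)}(w^l)-\tfrac12\|w^l\|^2\Big).\tag{16}$$

Its Hessian in $z$ has spectrum in $[1,\kappa]$, and its branch is $z_s^\star=\sum_{l,i}\phi_l(s)x_iu_{l,i}$. At most one $\phi_l$ varies at any time, so everywhere

$$\|\dot z_s^\star\|\le Ck,\quad|\partial_sG|\le Ck,\quad|\partial_s^2G|\le Ck^2,\quad\|\partial_s\nabla_zG\|\le Ck\kappa^{1/4}.\tag{17}$$

By (2), $G\in\mathcal C$ for $k=\lfloor\min\{X,\sqrt Y\}/C_1\rfloor$.

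**The resisting oracle.** Suppose the method always makes fewer than $kN$ queries. Treat its output as one additional query at $s=1$. We answer with the first-order data of $G$ inside the closed tube, and with zeros outside it.

Choose $u_{l,i}$ just after query number $(l-1)N+i$ is submitted, orthogonal to all queries so far and to all vectors already chosen. Choose any remaining vectors in the same way at the end. There are at most $kN$ queries and $2kN$ vectors, so the dimension suffices.

We check that each answer depends only on vectors already chosen. Consider query number $t$, with $(l-1)N<t\le lN$. By construction, its coordinates satisfy $w_i^m=0$ whenever $(m-1)N+i\ge t$. There are two cases.

- If $s\ge l/k$, then $\phi_l(s)=1$ and $w_i^l=0$ for $i>N$. By (15), the query is at distance at least $2$ from $z_s^\star$. The answer is zero.
- If $s<l/k$, blocks $m>l$ contribute nothing. All coordinates $w_i^m$ are known, so $G$, $\partial_sG$ and $\|z-z_s^\star\|$ are determined. Since $Q$ is tridiagonal, $\nabla_zG$ involves only $z$ and vectors $u_{m,i}$ with $(m-1)N+i\le t$. These have been chosen.

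The output falls under the first case, so it is at distance at least $2$ from the endpoint.

To realize these answers by a smooth loss, take $F=\chi(\|z-z_s^\star\|^2)\,G$. Here $\chi$ is smooth, equals $1$ near $[0,1]$, and vanishes near each of the finitely many queried values of $\|z-z_s^\star\|^2$ that exceed $1$. This loss agrees with $G$ near the tube, so it belongs to $\mathcal C$, and it reproduces every answer. Success therefore requires

$$T\ge kN=\lfloor\min\{X,\sqrt Y\}/C_1\rfloor\,\lfloor\sqrt\kappa/3\rfloor.\tag{18}$$

**Proof of Theorem 2.** For $X,Y\ge C$, the larger of (14) and (18) is at least $T_\star/C$. For the unit class, use the construction of B.2 with $k=\lfloor\sqrt\kappa/C_1\rfloor$ and divide the loss by $\kappa$. By (17), the result lies in $\mathcal U_\kappa$. It requires $kN\ge\kappa/C$ queries. □

## C PROOFS OF THE ABLATIONS

**Proof of Proposition 3.** Use normalized units and the windows of Appendix B, with $k=\lfloor\min\{X,Y\}/C_1\rfloor$.

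(i) For each $l$, the loss $\frac12\|z-3\phi_l(s)e_1\|^2$ lies in $\mathcal C$, as computed in B.1. Gradient descent started at the origin remains there until the schedule enters window $l$. When the schedule first reaches $s\ge l/k$, the iterate must have moved a distance of at least $2$. A step inside the tube has length at most $\eta\le1/\kappa$. Every window must therefore contain at least $2\kappa$ steps, so $T\ge2\kappa k$.

(ii) If $T<kN$, some window $l$ contains fewer than $N$ queries, and it is known in advance. Keep only block $l$ in (16). The speed is $O(k)$. The energy is also $O(k)$ by (1), since $\partial_sG$ vanishes outside a window of length $1/k$ and $|\partial_s^2G|\le Ck^2$.

Choose $u_{l,i}$ at the $i$-th query in this window and the remaining vectors at the end, with the same orthogonality rule as in B.2. Earlier queries see only the data of $\frac12\|z\|^2$ or zeros. Queries in the window are answered as in the second case of B.2. Later queries and the output are orthogonal to $u_{l,i}$ for $i>N$, so they are at distance at least $2$ from the branch. The same cutoff realizes these answers, and the method fails. □

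**Proof of Proposition 4.** Use the units of $\mathcal U_\kappa$. Put $\zeta=\mu/2$ and $f_i=F(\cdot,1-i/n)$, and let $y_i$ be the point at which stage $i$ stops.

The branch moves by at most $1/4$ per stage. Gradient steps in the tube contract the distance to the minimizer by the factor $1-\mu$, and the stopping test places $y_i$ within $1/2$ of that minimizer. By induction, all iterates stay in the tube. Moreover, $y_i$ lies in every cross-section within $1/n$ of its own. Stage $0$ takes $O(\kappa\log\kappa)$ steps.

Fix $i\ge1$. Let $\ell_i$ be the total length of the steps in stage $i$, and put $d_i=\|y_i-y_{i-1}\|\le\ell_i$. Consecutive gradients in the stage satisfy $g_{t+1}=(I-\bar H_t)g_t$ with $0\preceq\bar H_t\preceq I$, so their norms are nonincreasing. By convexity, step $t$ lowers $f_i$ by at least $\langle g_{t+1},g_t\rangle\ge\|g_{t+1}\|^2$. By smoothness, the first step lowers it by at least

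$$\tfrac12\|g_0\|^2\ge2\zeta\|g_0\|-2\zeta^2\ge\zeta(\|g_0\|+\|g_1\|)-2\zeta^2.$$

Every gradient used for a step has norm greater than $\zeta$. Using the displayed bound for the first step and the convexity bound for the others gives

$$f_i(y_{i-1})-f_i(y_i)\ge\zeta\ell_i-2\zeta^2,$$

which also holds if the stage takes no step. The previous stopping test and strong convexity give

$$f_{i-1}(y_i)-f_{i-1}(y_{i-1})\ge-\zeta d_i+\tfrac\mu2d_i^2.$$

With $P_i=f_i-f_{i-1}$, the sum of these two inequalities is

$$\zeta(\ell_i-d_i)+\tfrac\mu2d_i^2\le P_i(y_{i-1})-P_i(y_i)+2\zeta^2.$$

The derivative bounds of $\mathcal U_\kappa$ give $P_{i+1}(y_i)-P_i(y_i)\le n^{-2}$ and $|P_1(y_0)|,|P_n(y_n)|\le1/n$. Since $4\kappa\le n\le5\kappa$, the right sides sum to at most $3/n+2n\zeta^2\le4\mu$. Hence

$$\sum_i(\ell_i-d_i)\le8,\qquad\sum_id_i^2\le8,\qquad\sum_i\ell_i\le8+\sqrt{8n}.$$

Each step is longer than $\zeta$, so stages $1,\dots,n$ take at most $(8+\sqrt{8n})/\zeta=O(\kappa^{3/2})$ steps. The stopping tests add $n+1$ evaluations.

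For the lower bound, take $F(z,\alpha)=\frac\mu2\|z-\sqrt\kappa\,\alpha e_1\|^2$, which belongs to $\mathcal U_\kappa$. A gradient step inside the tube has length at most $\mu$, while the two end sections of the tube are $\sqrt\kappa-2$ apart. At least $\kappa(\sqrt\kappa-2)$ steps are needed. □
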